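# Approximating Constrained Most Probable Explanations on Tree Decompositions without Accumulating Rounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained most probable explanation (CMPE) problem asks for an assignment of maximum weight in one graphical model, subject to a bound on its weight in a second model. Rouhani, Rahman and Gogate gave a fully polynomial time approximation scheme for models that have a $k$-separator of constant size, with $k$ constant. We give a faster, randomized scheme that works on any given tree decomposition of the combined primal graph and never violates the constraint. Suppose there are $n$ variables with at most $d$ values each, $O(n)$ log-potentials with $b$-bit entries, and the width is $w$. Relative error $\varepsilon$, measured from the minimum weight, takes expected time $\tilde O(d^{w+1}n/\varepsilon^2)$, and $\tilde O(d^{w+1}n/\varepsilon)$ on a path decomposition. Additive error $\varepsilon R$, where $R$ is the total range of the objective's log-potentials, takes expected time $\tilde O(d^{w+1}(n/\varepsilon+1/\varepsilon^2))$, however often the decomposition branches. In particular, if $R=O(n)$, the optimal *probability* can be approximated within $1-\varepsilon$ in expected time $\tilde O(d^{w+1}n^2/\varepsilon^2)$. The bounds hide polylogarithmic factors and a polynomial in $b$.

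## 1 Introduction

We study the CMPE problem of Rouhani, Rahman and Gogate [1]. The input consists of two graphical models on the same variables and a threshold $q$. An assignment is feasible if its weight in the second model is at most $q$, and we seek a feasible assignment of largest weight in the first. Several explanation and robustness queries have this form, and upper bounds on the optimum are developed in [2].

The main guarantee of [1] (Proposition 3 and Corollary 2 of its supplement) concerns a $k$-separator $\mathbf S$, a set of variables whose removal leaves components of size at most $k$. Each assignment to $\mathbf S$ leaves a multiple choice knapsack problem (MCKP). For nonnegative objectives, solving these problems with the scheme of [3] gives a fully polynomial time approximation scheme (FPTAS) that runs in time $O(d^{|\mathbf S|+k}n^2/\varepsilon)$.

That some FPTAS exists on bounded treewidth follows from standard rounding (cf. [4]). The difficulty is its cost. Rounding errors add up along the decomposition, so the tables must be about $n$ times finer than the accuracy we want. One can instead balance the decomposition [5] and merge tables by divide and conquer [6, 7], but balancing triples the width.

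We show that neither cost is necessary. In the table below, polylogarithmic factors are omitted and there are $O(n)$ potentials. The number of branchings of the decomposition is $\lambda\le n$, the total range of the objective is $R$, and $\Gamma$ is the optimum minus the minimum weight.

| Structure and quantity approximated | Earlier methods | This paper |
|---|---|---|
| $k$-separator, weight | $d^{\lvert\mathbf S\rvert+k}n^2/\varepsilon$ [1] | $d^{\lvert\mathbf S\rvert+k}n/\varepsilon$ |
| width $w$, weight | $d^{3w+3}n/\varepsilon^2$ | $d^{w+1}\left(n/\varepsilon+\min\{\lambda,R/\Gamma\}/\varepsilon^2\right)$ |
| width $w$, probability, $R=O(n)$ | $d^{w+1}n^4/\varepsilon^2$ or $d^{3w+3}n^3/\varepsilon^2$ | $d^{w+1}n^2/\varepsilon^2$ |

The last two entries of the middle column are what rounding and balancing yield; we have not seen them stated for CMPE. For fixed $\varepsilon$, our bound for the weight is that of unconstrained variable elimination, up to the hidden factors. Unlike the scheme of [1], ours is randomized, and its operation count depends on the bit length of the potentials.

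The closest recent work treats special structures. For 0/1 knapsack, time $\tilde O(n+1/\varepsilon^2)$ is known [8, 9], and faster $(\min,+)$-convolution [10] lowers the exponent [11]. We do not use fast convolution, and we do not improve those bounds. On chains, CMPE is a restricted shortest path problem in an acyclic graph. The classical schemes multiply the number of arcs by the number of vertices [12]. Ashvinkumar, Bernstein and Karczmarz [13] improved on this, and Ashvinkumar [14] reached near-linear time with a factor $\varepsilon^{-9}$. These two algorithms may exceed the budget by a factor $1+\varepsilon$, and they concern paths.

Our main concern is branching. Even a linear-time path algorithm, given one arc for each entry of a subtree's table, would pay $1/\varepsilon^2$ per state at every branching. We replace the table by a few convex functions, and we show that a whole convex function can be processed at the price of a single arc. We borrow persistent trees [15], heavy paths [16], monotone matrix searching [17], and the fact that the linear relaxation of MCKP has an optimum with at most one fractional class [18], a case of the Shapley–Folkman lemma. The paper is theoretical and reports no experiments.

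## 2 Preliminaries and Notation

Let $\mathcal M_1,\mathcal M_2$ be Markov networks over $n$ variables, each with at most $d\ge2$ values. Together they have $m$ log-potentials, given as tables. The entries may have either sign. They are multiples of $2^{-b}$ of absolute value at most $2^b$. After scaling, and rounding $q$ down, we treat all data as integers.

Let $f(\mathbf x)$ and $g(\mathbf x)$ be the sums of the log-potentials of $\mathcal M_1$ and $\mathcal M_2$. We write

$$\mathrm{OPT}=\max\{f(\mathbf x):g(\mathbf x)\le q\},\qquad \Gamma=\mathrm{OPT}-\min_{\mathbf x}f(\mathbf x).$$

The *range* of a log-potential is its largest entry minus its smallest. Let $R$ be the sum of the ranges in $\mathcal M_1$, so that $0\le\Gamma\le R$.

The combined primal graph joins two variables if they share a log-potential in either model. We are given a tree decomposition of this graph with at most $n$ nodes and with bags of size at most $w+1$. We root it at a leaf. Its number of *branchings*, $\lambda$, is the number of childless nodes minus one. Thus $\lambda=0$ for a path decomposition.

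We use $\eta$ for a failure probability. The notation $\tilde O$ hides factors polynomial in $b$, $w\log d$, and the logarithms of $n$, $m$, $1/\eta$ and the accuracy parameter. Its degree is an absolute constant.

### 2.1 Three Standard Tools

**Persistent arrays.** We store an integer array at the leaves of a height-balanced tree. Splitting and concatenating such trees touches logarithmically many nodes, and copying the touched nodes preserves the old versions [15]. Subtrees may be shared, so a constant array of any length can be built by doubling.

Each node stores a pending additive constant, its length and its minimum. For all $j$ up to a given degree, it also stores the sums $\sum_i i^jV(i)$ and $\sum_i i^j$, with positions counted from its left end. The binomial theorem gives a parent's sums from those of its children. We can therefore extract a subarray, concatenate, add a constant, locate a range minimum, and sum a range against a polynomial. Each operation takes time polynomial in the degree, the bit length of the numbers, and the logarithm of the array length.

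**Monotone search.** Let $G:\mathbb Z\to\mathbb R$ be convex, and let $U$ be any function on a finite set of integers. Let $z(y)$ be the smallest minimizer of $U(z)+G(y-z)$. This matrix is Monge, so $z(y)$ is nondecreasing in $y$. For $K$ values of $y$ and $K$ values of $z$, all minimizers can be found with $O(K\log K)$ evaluations [17].

**Markov's inequality for polynomials** [19]. If $P$ has degree at most $t$, then $\max_I|P'|\le 2t^2\max_I|P|/|I|$ on every real interval $I$ of length $|I|>0$.

## 3 Applications of the Guarantee

A relative error in the weight says little about probability. An additive error $\varepsilon$ in the unscaled weight changes the probability by a factor of at most $e^{\varepsilon}$. The additive guarantee of Theorem 1(b) below therefore suits both applications described in [1].

The *nearest assignment problem* minimizes $|f(\mathbf x)-q|$. It reduces to two CMPE instances, one on each side of $q$. Solving both with additive error $\Delta$ gives a distance within $\Delta$ of the minimum.

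The *decision preserving most probable assignment* has a constraint that is the difference of two weights, with threshold zero. Any violation of this constraint flips the decision. Our algorithm allows signed potentials and keeps the constraint exactly, so its output always preserves the decision.

## 4 Our Approach

We first solve a path problem in which every arc offers a convex trade-off between profit and cost. We then encode CMPE as a collection of such problems.

### 4.1 Routes with Convex Arcs

**Definition 4.1.** A *convex network* is an acyclic directed multigraph with a source $v_0$ from which every vertex is reachable. Each arc $e$ has an interval $J_e$ of nonnegative integers and a convex function $G_e:J_e\to\mathbb Z_{\ge0}$. A *route* to $v$ is a path from $v_0$ to $v$ together with a choice of $s_e\in J_e$ on each of its arcs. Its *profit* is $\sum s_e$ and its *cost* is $\sum G_e(s_e)$.

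Let $M\ge1$ be the number of arcs, and let $C\ge2$ be an integer that exceeds the profit and cost of every route. In Sections 4.1 and 4.2, $\tilde O$ hides a polynomial in $\log(MC/(\varepsilon\eta))$, and we assume that each $G_e$ can be evaluated in time $\tilde O(1)$.

An *entry* for $v$ is a pair of nonnegative integers, a label and a cost. It is witnessed by a route to $v$ that has this cost and whose profit is at least the label.

**Proposition 1.** *For $\varepsilon\in(0,1)$, in expected time $\tilde O(M/\varepsilon)$ one can compute a list of $\tilde O(1/\varepsilon)$ entries for every vertex. A witness of any entry can be recovered in time $\tilde O(1)$ per arc. With probability at least $1-\eta$, for every route of profit $p$ and cost $c$, the list at its endpoint has an entry with label at least $(1-\varepsilon)p$ and cost at most $c$.*

The algorithm keeps its tables at full resolution, as persistent arrays, and avoids taking pointwise minima. We begin with three lemmas.

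**Merging at a random scale.** Let $\delta$ be a power of two. A *block* is an interval of $\delta$ integers. For $0\le j\le\log_2\delta$, it splits into consecutive *level-$j$ cells* of length $2^j$. Given a nonempty family of candidate arrays, the procedure MERGE draws a level $j$ with probability

$$\pi_0=1/\delta,\qquad \pi_j=2^j/(2\delta)\quad(j\ge1).$$

On each cell of that level, it copies the candidate whose sum over the cell is smallest. Call the result $H$. The expected number of cells is at most $1+\log_2\delta$.

**Lemma 1.** *Let $W$ be a positive function on the block, with minimum $W_{\min}$, such that $|W(r+1)-W(r)|\le W_{\min}/(2\delta)$ throughout the block. Then every candidate $F$ satisfies*

$$\mathbb E\sum_r H(r)W(r)\le\sum_rF(r)W(r).$$

*Proof.* Write $F(I)$ for the sum of $F$ over a cell $I$. Put $\gamma_I=F(I)-\min_{F'}F'(I)\ge0$, where $F'$ ranges over the candidates, and let $\gamma_i$ be the sum of $\gamma_I$ over level $i$. Let $W_I=\max_IW$. If $I'$ has level $i$ and parent $I''$, put $a_{I'}=W_{I''}-W_{I'}$. Then $0\le a_{I'}\le2^iW_{\min}/(2\delta)$.

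Suppose level $j$ is drawn, and let $D=F-H$. On a level-$j$ cell $I$, telescoping down to singletons gives

$$\sum_{r\in I}D(r)W(r)=W_ID(I)-\sum_{I'\subsetneq I}a_{I'}D(I').$$

Here $D(I)=\gamma_I$. Also $D(I')\le\gamma_{I'}$, because $H$ agrees with a single candidate on $I'$. Summing over $I$,

$$\sum_rD(r)W(r)\ge W_{\min}\Big(\gamma_j-\sum_i\frac{2^i}{2\delta}\gamma_i\Big).$$

The right side has nonnegative expectation, since $\pi_i\ge2^i/(2\delta)$ for all $i$. $\square$

**Smoothing.** Assume $\delta\le C$, and set

$$L=\lceil\log_2(2CM)\rceil,\quad t=100L,\quad Q=100t^5,\quad \kappa=24tQ,\quad \ell=\kappa\delta,\quad \zeta=8C\ell\,2^{-t}.$$

The quantity $\zeta$ is negligible:

$$45\delta\zeta M\le 2^{20}t^6C^3M\,2^{-t}\le2^{60+9L-100L}\le 1/2.\tag{1}$$

Let $\psi(x)=(1-x^2)^{3t}$ for $|x|\le1$, and $\psi(x)=0$ elsewhere. This function has $t$ continuous derivatives, and

$$|\psi'|\le6t(\psi+2^{-t}),\qquad|\psi^{(t)}|\le(12t)^t.\tag{2}$$

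For the first bound, note that $|\psi'(x)|=6t|x|(1-x^2)^{3t-1}$ on $[-1,1]$. This is at most $6t\psi(x)$ when $|x|\le1/2$, and at most $6t(3/4)^{3t-1}\le6t\,2^{-t}$ otherwise. For the second, the product rule gives at most $(6t)^t$ terms of the form $\pm(1-x^2)^{2t}(1-x)^{t-i}(1+x)^i$, each of absolute value at most $2^t$.

For $E:\mathbb Z\to\mathbb R$ and real $y$, define

$$\Phi_0E(y)=\frac1Z\sum_rE(r)\,\psi\Big(\frac{r-y}{\ell}\Big),\qquad \Phi_{i+1}E(y)=\frac1Q\sum_{j=0}^{Q-1}\Phi_iE(y+j\delta),$$

where $Z=\sum_r\psi(r/\ell)\ge1$. At an integer $y$, the value $\Phi_iE(y)$ is a weighted average of $E$ over $(y-\ell,\,y+\ell+iQ\delta)$. At integer arguments, these linear operators commute with integer shifts and with adding constants.

**Lemma 2.** *Let $|E|\le2C$ and $i\in\{0,1\}$.*

*(a) On any interval of length at most $Q\delta$, the function $\Phi_iE$ is within $\zeta$ of a polynomial of degree less than $t$.*

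*(b) Let $\xi\ge\zeta$. If every subinterval of $[y,y+Q\delta]$ of length $3t\delta$ contains a point where $\Phi_iE\ge-\xi$, then $\Phi_{i+1}E(y)\ge-3\xi$.*

*Proof.* (a) At most $2\ell$ terms of $\Phi_0E$ are nonzero at any point. By (2), the $t$-th derivative of $\Phi_0E$, and hence of $\Phi_1E$, has absolute value at most $4C\ell(12t/\ell)^t$. Since $Q\delta=\ell/(24t)$, Taylor's theorem gives error at most $4C\ell\,2^{-t}\le\zeta$.

(b) Add $2\xi$ to the polynomial from (a), and call the result $P$. It is nonnegative at the given points. Let $\mu=\max|P|$ on $[y,y+Q\delta]$. Markov's inequality gives $|P'|\le2t^2\mu/(Q\delta)$, so $P\ge-6t^3\mu/Q$ on the whole interval.

As $6t^3<Q$, the polynomial attains the value $+\mu$. It is therefore at least $\mu/2$ on a subinterval of length $Q\delta/(4t^2)$. That subinterval contains at least $Q/(8t^2)$ of the points $y+j\delta$ with $0\le j<Q$. Hence

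$$\sum_{j=0}^{Q-1}P(y+j\delta)\ge\frac{\mu Q}{16t^2}-6t^3\mu\ge0.$$

The claim follows because $\Phi_iE\ge P-3\xi$. $\square$

**Short convex pieces.** Let $V:\mathbb Z\to[0,2C]$. Let $G$ be convex on an interval $J$ of at most $\delta$ integers, and put $F_s(r)=V(r-s)+G(s)$. For $z\in\delta\mathbb Z$, define

$$\theta_z=\Phi_0V(z+1)-\Phi_0V(z).$$

The *tangent choice* $s_z$ is a minimizer of $G(s)-\theta_zs$ over $J$. It can be found by binary search.

**Lemma 3.** *For every $s\in J$ and every closed interval $Y$ of length $3t\delta$, there are an integer $y\in Y$ and a point $z\in\delta\mathbb Z\cap(Y-s)$ such that*

$$\Phi_0F_{s_z}(y)\le\Phi_0F_s(y)+4\delta\zeta.$$

*Proof.* Let $U=\Phi_0V$, and let $P$ approximate $U$ on $Y-s$ as in Lemma 2(a). Put $P_1(x)=P(x+1)-P(x)$. The interval $Y-s$ contains $t$ intervals $[z-\delta,z+\delta]$ with $z\in\delta\mathbb Z$ and disjoint interiors. The derivative of $P_1$ changes sign fewer than $t$ times, so $P_1$ is monotone on one of them. Fix its center $z$, and let $\rho=|s_z-s|\le\delta$.

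By monotonicity, among the two increments $P(x+\rho)-P(x)$ with $x\in\{z-\rho,z\}$, one is at least $\rho P_1(z)$ and the other is at most $\rho P_1(z)$. If $s_z\ge s$, take the $x$ with the larger increment and set $y=x+s_z$. Otherwise take the $x$ with the smaller increment and set $y=x+s$.

In both cases, $y-s$ and $y-s_z$ lie in $[z-\delta,z+\delta]$, so $y\in Y$, and

$$P(y-s_z)-P(y-s)\le-(s_z-s)P_1(z).$$

Since $|P_1(z)-\theta_z|\le2\zeta$, it follows that

$$U(y-s_z)-U(y-s)\le-\theta_z(s_z-s)+4\delta\zeta.$$

Add the inequality $G(s_z)-G(s)\le\theta_z(s_z-s)$. $\square$

### 4.2 An Algorithm for Convex Networks

Set $K=\lceil8\kappa L/\varepsilon\rceil$ and $A=K\delta$. The window $\Omega=[-A,A)$ consists of $2K$ blocks, whose endpoints form the grid $\mathcal Z=\delta\mathbb Z\cap[-A,A]$.

Extend each $G_e$ to a function $\bar G_e$ on $\mathbb Z$, with slope $-4C$ to the left of $J_e$ and slope $4C$ to the right. This extension is convex, because $0\le G_e<C$.

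Algorithm 1 computes an array $H_v$ for every vertex. All these arrays equal $C$ outside $\Omega$. For an arc $e=(u,v)$ and $s\in J_e$, write

$$F_{e,s}(r)=H_u(r-s)+G_e(s).$$

---

**Algorithm 1** ROUTES$(\delta)$

1. Set $H_{v_0}=0$ on $[-A,0]$ and $H_{v_0}=C$ elsewhere.
2. Process the other vertices $v$ in topological order.
   1. For each arc $e=(u,v)$, let $z(y)$ denote the smallest minimizer of $\Phi_1H_u(z)+\bar G_e(y-z)$ over $z\in\mathcal Z$. Compute $z(a)$ for all $a\in\mathcal Z$ by monotone search.
   2. For each such arc, consider every block $[a,a+\delta)$ and every $z\in\mathcal Z$ with $z(a)\le z\le z(a+\delta)$. If $J=J_e\cap[a-z,a-z+\delta)$ is nonempty, compute the tangent choices for $H_u$ and $G_e|_J$ at $z,z+\delta,\dots,z+Q\delta$. For each resulting choice $s$, make $F_{e,s}$ a candidate in all blocks of $\Omega\cap[a-2\ell,a+2\ell)$.
   3. Add the constant array $C$ as a candidate in every block. Run MERGE on each block with fresh randomness, and concatenate the results to form $H_v$.
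3. For each vertex $v$ and each block, find a position $r$ that minimizes $H_v$. If $H_v(r)<C$, output the entry with label $\max\{r,0\}$ and cost $H_v(r)$.

---

By induction, every value $H_v(r)$, and every value of a candidate, is of one of two kinds. Either it is the cost of a route with profit at least $r$, or it is $C$ plus the cost of a possibly empty final segment of a route. So all values lie in $[0,2C)$, and every output entry has a witness. We record the winning pair $(e,s)$ of each cell, which lets us trace the witness backwards.

The key fact is that a step is almost lossless against *every* choice on an arc, including the choices that never become candidates.

**Lemma 4.** *Let $e=(u,v)$ and $s\in J_e$. Let $y$ be an integer with $|y|,|y-s|\le A-2\ell$. Conditioned on all earlier vertices,*

$$\mathbb E\,\Phi_2H_v(y)\le\Phi_2H_u(y-s)+G_e(s)+45\delta\zeta.$$

*Proof.* The conditioning fixes the candidates. Let $\bar H$ be the conditional expectation of $H_v$.

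Take any integer $y_1\in[y,y+Q\delta]$ with $y_1\equiv s\pmod\delta$. Let $[a,a+\delta)$ be its block, and put $z=z(y_1)$ and $s'=y_1-z$. The point $y_1-s$ belongs to $\mathcal Z$ and has value less than $3C$ in the minimization that defines $z(y_1)$. Since $\bar G_e\ge4C$ outside $J_e$, we get $s'\in J_e$ and

$$\Phi_1F_{e,s'}(y_1)\le\Phi_1F_{e,s}(y_1).\tag{3}$$

Monotonicity gives $z(a)\le z\le z(a+\delta)$. So the algorithm considers the pair $(a,z)$, and its interval $J$ contains $s'$.

Let $Y\subseteq[y_1,y_1+Q\delta]$ have length $3t\delta$. Then $Y-s'\subseteq[z,z+Q\delta]$. By Lemma 3, there are an integer $y_2\in Y$ and a candidate $F$ created for $(a,z)$ with

$$\Phi_0F(y_2)\le\Phi_0F_{e,s'}(y_2)+4\delta\zeta.$$

Consider the weight $W(r)=\psi((r-y_2)/\ell)+2^{-t}$. By (2), its logarithm has slope at most $6t/\ell=1/(4Q\delta)$ in absolute value. Thus $W$ varies by a factor of less than two on a block, and it satisfies the hypothesis of Lemma 1.

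Apply Lemma 1 to $F$ on the blocks of $\Omega\cap[a-2\ell,a+2\ell)$. These blocks cover $(y_2-\ell,y_2+\ell)$ and contain at most $4\ell$ positions. The term $2^{-t}$ in $W$ therefore contributes at most $4\ell\cdot2C\cdot2^{-t}=\zeta$. After dividing by $Z\ge1$, we obtain

$$\Phi_0\bar H(y_2)\le\Phi_0F(y_2)+\zeta\le\Phi_0F_{e,s'}(y_2)+5\delta\zeta.$$

Every $Y$ contains such a point $y_2$. Lemma 2(b), applied to $F_{e,s'}-\bar H$ with $i=0$, together with (3) gives

$$\Phi_1\bar H(y_1)\le\Phi_1F_{e,s}(y_1)+15\delta\zeta.$$

This holds at all the points $y_1$, which are spaced $\delta$ apart in $[y,y+Q\delta]$. Lemma 2(b), applied to $F_{e,s}-\bar H$ with $i=1$, completes the proof. $\square$

*Proof of Proposition 1.* Fix a vertex $v$ and an integer budget $c\in[0,C)$ that some route to $v$ meets. Let $p$ be the largest profit of such a route. It suffices to find an entry of cost at most $c$ and label at least $(1-\varepsilon)p$, for each of these at most $(M+1)C$ pairs $(v,c)$.

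*Small profits.* We handle profits $0\le r\le K$ exactly. Set $X_{v_0}(0)=0$ and $X_{v_0}(r)=C$ for $r>0$, and compute

$$X_v(r)=\min\Big\{C,\ \min_{e=(u,v)}\ \min_{0\le z\le K}\big(X_u(z)+\bar G_e(r-z)\big)\Big\}$$

by monotone search. A value below $C$ is the least cost of a route with profit exactly $r$. Adding these entries to the lists settles the case $p\le K$.

*Large profits.* If $p>K$, let $\delta$ be the least power of two with $K\delta\ge p$. Then $\delta\le C$ and $p\le A<2p$.

Among routes to $v$ of cost at most $c$, choose one that maximizes

$$(c+1-\text{cost})\cdot2^{\text{profit}/(3\ell)}.$$

Let $p^*$ be its profit and $\sigma=c+1-\text{cost}$ its slack. All slacks lie in $[1,C]$, so

$$p-3\ell\log_2C\le p^*\le p.$$

We have $A\ge4\ell$, and hence $\Phi_2H_{v_0}(-2\ell)=0$. Apply Lemma 4 along the chosen route, taking $y$ to be the profit so far minus $2\ell$. These points lie in $[-2\ell,A-2\ell]$, as the lemma requires. By (1), the random variable

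$$B=c+1-\Phi_2H_v(p^*-2\ell)$$

satisfies $\mathbb EB\ge\sigma-1/2\ge\sigma/2$.

Now $B$ is an average of the numbers $c+1-H_v(r)$ over positions $r>p^*-3\ell$. Whenever such a number is positive, it is the slack of a route with profit at least $r$. By our choice of route, it is then at most $2\sigma$. Thus $B\le2\sigma$ always, and $\Pr[B>0]\ge1/4$.

If $B>0$, some position $r>p^*-3\ell$ has $H_v(r)\le c$. The entry output for its block has cost at most $c$. Its label is at least

$$p-3\ell(\log_2C+1)-\delta\ \ge\ p-4\ell L\ \ge\ p-\varepsilon A/2\ \ge\ (1-\varepsilon)p.$$

We run Algorithm 1 independently $O(\log(MC/\eta))$ times for each power of two $\delta\le C$, and pool the entries. A union bound gives the stated success probability.

*Running time.* By monotonicity, each arc gives $O(K)$ pairs $(a,z)$. Each pair places $Q+1$ candidates in $O(\kappa)$ blocks. MERGE performs $O(L)$ array operations per candidate and block in expectation. A value of $\Phi_0$ is a range sum against a polynomial of degree $6t$, and a value of $\Phi_1$ is an average of $Q$ such sums. Both are computed exactly as in Section 2.1. Since $K=\tilde O(1/\varepsilon)$ and $t,Q,\kappa=\tilde O(1)$, the bounds on time and list size follow. $\square$

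### 4.3 A Heavy-Path Algorithm for CMPE

Variable elimination finds an assignment that minimizes $g$. This decides feasibility and provides a fallback answer, so assume that the instance is feasible. Given an integer $T\ge1$ and $\varepsilon\in(0,1)$, set

$$h=1+\lfloor\log_2n\rfloor,\qquad\varepsilon'=\varepsilon/(2h),\qquad\beta=\lceil\varepsilon'T\rceil,\qquad\Lambda=n\beta.$$

**Profits and costs.** Assign each log-potential to one bag that contains its scope. Let $f_\nu$ and $g_\nu$ be the resulting sums at node $\nu$. The *interface* of $\nu$ is the intersection of its bag with its parent's bag, and it is empty at the root. A *partial solution* at $\nu$ assigns all variables in the bags of its subtree.

For an interface assignment $\mathbf a$, let $\mu_\nu(\mathbf a)$ be the minimum objective weight of the subtree over partial solutions that agree with $\mathbf a$. Variable elimination computes these values. For a bag assignment $\mathbf y$, define

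$$p_\nu(\mathbf y)=f_\nu(\mathbf y)+\sum_{\nu'\text{ child of }\nu}\mu_{\nu'}(\mathbf y)-\mu_\nu(\mathbf y),\qquad c_\nu(\mathbf y)=\Lambda\big(g_\nu(\mathbf y)-\min g_\nu\big).$$

Both are nonnegative integers. The profit $p$ and cost $c$ of a partial solution are their sums over the subtree.

The profits telescope. A partial solution at $\nu$ has profit at most $R_\nu$, the total range of the objective potentials in its subtree. A full assignment has profit $f(\mathbf x)-\min f$. It is feasible exactly when its cost is at most $q'=\Lambda(q-\sum_\nu\min g_\nu)$.

**Heavy paths.** At each node with children, call one child with a largest subtree *heavy* and the others *light*. This partitions the tree into heavy paths. There are $\lambda$ light edges, and at most $h-1$ of them lie on any path from the root.

We process the heavy paths from the bottom up. For the top node $\nu$ of each path and each interface assignment $\mathbf a$, we compute a list $\mathcal L[\nu,\mathbf a]$.

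**Encoding 4.2.** First we turn each list of a light child into convex functions. Group its entries by label into buckets $[j\beta,(j+1)\beta)$. For a nonempty bucket, let $\hat G$ be the lower convex hull of its (label, cost) points, defined between its extreme labels. Let $G$ agree with $\hat G$ at the left end, and round each increment $\hat G(s+1)-\hat G(s)$ up to an integer. Then $G$ is convex and integer valued, and

$$\hat G\le G\le\hat G+\beta-1.\tag{4}$$

It has no new breakpoints, so it can be evaluated by binary search.

The network of a heavy path has a source and a vertex $[\nu,\mathbf a]$ for each node $\nu$ on the path and each interface assignment $\mathbf a$. For every bag assignment $\mathbf y$ at $\nu$, add a chain that ends at the vertex of $\nu$ consistent with $\mathbf y$. The chain starts at the consistent vertex of the heavy child, or at the source if $\nu$ has no child.

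The first link of the chain is an arc with the single profit $p_\nu(\mathbf y)$ and cost $c_\nu(\mathbf y)$. There is one further link for each light child $\nu'$. It consists of parallel arcs, one for each function $G$ obtained from the list of $\nu'$ that is consistent with $\mathbf y$. Unreachable vertices are deleted and receive empty lists.

---

**Algorithm 2** TREE-CMPE$(T,\varepsilon)$

1. For each heavy path, from the bottom up, apply Proposition 1 to Encoding 4.2, with accuracy $\varepsilon'$ and failure probability $\eta/n$. At its top node $\nu$, cap all labels at $\min\{T,R_\nu\}$ to obtain the lists $\mathcal L[\nu,\mathbf a]$.
2. In the root list, choose an entry of largest label among those of cost less than $q'+\Lambda$. If there is none, return the fallback.
3. Convert this entry to an assignment using Lemma 5 below.

---

A point on a convex hull need not correspond to a partial solution. We repair all such points at the same depth together, and so pay for only one bucket per depth.

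**Lemma 5.** *From any root entry with label $p$ and cost $c$, one can construct in time $\tilde O(n)$ an assignment with cost at most $c$ and profit at least $p-h\varepsilon'T$.*

*Proof.* The *depth* of a heavy path is the number of light edges above it. Suppose that the bags on paths of depth less than $i$ have been assigned, and that each path of depth $i$ has an entry from the list consistent with them.

Recover the witnesses of these entries. They assign the bags at depth $i$. For each path $j$ of depth $i+1$, they also specify a bucket and a point $(s_j,G_j(s_j))$. Replacing the entries by their witnesses preserves the total cost and does not decrease the total profit.

The point $(s_j,\hat G_j(s_j))$ lies on a segment between two entries of its bucket, possibly equal. Select the cheaper endpoint of each segment, breaking ties in favor of the larger label. If the other endpoint has a larger label, regard switching to it as a knapsack item.

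By (4), there is a fractional selection of items with total cost at most $\sum_jG_j(s_j)$ and total label at least $\sum_js_j$. Sort the items by decreasing label gain per unit cost, and take the longest prefix that fits this budget. This is the optimal fractional solution with at most one fractional item dropped. It therefore loses at most $\beta-1\le\varepsilon'T$.

We now have an entry for each path of depth $i+1$. After at most $h$ rounds, all bags are assigned. Adjacent bags agree on their interfaces, so they define a full assignment. $\square$

**Proposition 2.** *Algorithm 2 always returns a feasible assignment. With probability at least $1-\eta$, its profit is at least $\min\{\Gamma,T\}-\varepsilon T$.*

*Proof.* The assignment from Lemma 5 has cost less than $q'+\Lambda$. Both its cost and $q'$ are multiples of $\Lambda$, so it is feasible.

Suppose that every call to Proposition 1 succeeds. The *height* of a heavy path is one more than the largest height of a path hanging from it, or one if there is none. Let $\nu$ be the top of a path of height $i$, and let $\lambda_\nu$ count the light edges in its subtree. We claim that, for every partial solution $\mathbf x$ at $\nu$, the consistent list contains an entry with

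$$\text{label}\ge(1-\varepsilon')^i\min\{p(\mathbf x),T\},\qquad\text{cost}\le c(\mathbf x)+\lambda_\nu(\beta-1).$$

To see this, follow the bag assignments of $\mathbf x$ through the network. At each light child, take the entry given by induction, and choose its label on the arc of its bucket. The entry lies on or above $\hat G$. By (4), the arc costs at most $\beta-1$ more than the entry, so the route meets the cost bound.

The function $\min\{\cdot,T\}$ is subadditive on nonnegative numbers. Hence the route has profit at least $(1-\varepsilon')^{i-1}\min\{p(\mathbf x),T\}$. Proposition 1 loses one more factor of $1-\varepsilon'$. Capping preserves the bound, because $p(\mathbf x)\le R_\nu$. This proves the claim.

Apply the claim to an optimal assignment at the root. Since $\lambda(\beta-1)<\Lambda$, step 2 finds a label of at least

$$(1-\varepsilon')^h\min\{\Gamma,T\}\ge\min\{\Gamma,T\}-h\varepsilon'T.$$

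Lemma 5 loses at most $h\varepsilon'T$ more, and $2h\varepsilon'=\varepsilon$. $\square$

### 4.4 Computational Complexity of TREE-CMPE

Building the bag tables takes time $\tilde O(d^{w+1}(m+n))$. All route profits and costs have $\tilde O(1)$ bits when $T=O(R)$, which is the only case we use.

A list of a light child $\nu$ has at most $1+\min\{T,R_\nu\}/\beta$ buckets. Every potential lies below fewer than $h$ light edges, so

$$\sum_{\nu\text{ light}}\min\{T,R_\nu\}\le\min\{\lambda T,hR\}.$$

The networks therefore have $\tilde O(d^{w+1}(n+\min\{\lambda,R/T\}/\varepsilon))$ arcs in total. The convex hulls take time $\tilde O(1/\varepsilon)$ per list. By Proposition 1, Algorithm 2 runs in expected time

$$\tilde O\Big(d^{w+1}\Big(m+\frac n\varepsilon+\frac{\min\{\lambda,R/T\}}{\varepsilon^2}\Big)\Big).\tag{5}$$

It remains to choose $T$.

**Theorem 1.** *Consider a CMPE instance with $b$-bit log-potentials, given with a tree decomposition of its combined primal graph of width $w$ with $\lambda$ branchings. There are randomized algorithms that detect infeasibility without error and otherwise always return a feasible assignment $\hat{\mathbf x}$, with the following guarantees.*

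*(a) For $\varepsilon\in(0,1)$, we have $f(\hat{\mathbf x})\ge\mathrm{OPT}-\varepsilon\Gamma$ with probability at least $1-\eta$, in expected time*

$$\tilde O\Big(d^{w+1}\Big(m+\frac n\varepsilon+\frac{\min\{\lambda,R/\Gamma\}}{\varepsilon^2}\Big)\Big),$$

*where $R/\Gamma$ is read as $\infty$ if $\Gamma=0$.*

*(b) For $\Delta>0$ and $N=1+R/\Delta$, we have $f(\hat{\mathbf x})\ge\mathrm{OPT}-\Delta$ with probability at least $1-\eta$, in expected time*

$$\tilde O\big(d^{w+1}(m+nN+N^2)\big).$$

*Proof.* For (b), the fallback suffices if $\Delta\ge R$. Otherwise run Algorithm 2 with $T=R$ and $\varepsilon=\Delta/R$, and use Proposition 2 and (5).

For (a), first run Algorithm 2 with accuracy $1/4$ for each power of two $T\le R$, with failure probability $\min\{\eta/2,1/n\}$ per run. This takes expected time $\tilde O(d^{w+1}(m+n))$. Let $p_0\le\Gamma$ be the best profit among these outputs and the fallback. If $\Gamma\ge1$ and the run with $T\le\Gamma<2T$ succeeds, then $p_0\ge3T/4>\Gamma/3$.

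If $p_0=0$, return the fallback. Otherwise run Algorithm 2 with $T=3p_0$, accuracy $\varepsilon/3$ and failure probability $\eta/2$. When the estimate is correct, $\Gamma\le T\le3\Gamma$, and Proposition 2 and (5) give the claim. An incorrect estimate has probability at most $1/n$. It adds at most $\tilde O(d^{w+1}\lambda/(n\varepsilon^2))$ to the expected time, which is within the stated bound. $\square$

The bound in (b) is, up to the hidden factors, the cost of the usual *exact* dynamic program on integer potentials of total range $N$. We record two consequences, both under the input model of Section 2.

**Corollary 1.** *If the log-potentials of $\mathcal M_1$ are nonnegative, a feasible assignment of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found with probability at least $1-\eta$ in expected time $\tilde O(d^{w+1}(m+n/\varepsilon^2))$. Given a $k$-separator $\mathbf S$, expected time $\tilde O(d^{|\mathbf S|+k}(m+n/\varepsilon))$ suffices.*

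*Proof.* Here $\Gamma\le\mathrm{OPT}$, so Theorem 1(a) applies. Given $\mathbf S$, form one bag for each remaining component, consisting of that component and $\mathbf S$. In any order, these bags form a path decomposition of width at most $|\mathbf S|+k-1$. $\square$

**Corollary 2.** *Let $\mathbf x^*$ be optimal, and let $N=1+R/\varepsilon$, with $R$ measured before scaling. A feasible assignment with $P_{\mathcal M_1}(\hat{\mathbf x})\ge(1-\varepsilon)P_{\mathcal M_1}(\mathbf x^*)$ can be found with probability at least $1-\eta$ in expected time $\tilde O(d^{w+1}(m+nN+N^2))$. If $m,R=O(n)$, this is $\tilde O(d^{w+1}n^2/\varepsilon^2)$.*

*Proof.* Apply Theorem 1(b) with $\Delta=\varepsilon$ in the original units. The ratio $R/\Delta$ does not change under scaling. The partition function cancels, so the ratio of the two probabilities is at least $e^{-\varepsilon}\ge1-\varepsilon$. $\square$

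## 5 Conclusion and Future Work

We gave a randomized approximation scheme for CMPE that keeps the constraint exactly and has the same exponential dependence on the width as variable elimination. It represents a subtree by a few convex functions, processes each at the cost of one arc, and repairs all fractional choices at a given depth together.

The hidden polylogarithmic factors have high degree, and reducing them is the first step toward an implementation. It would also be useful to derandomize the scheme, to remove the dependence on $b$ from its operation count, and to lower the exponent in the $1/\varepsilon^2$ term using fast $(\min,+)$-convolution.
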